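# A SHORT PROOF OF THE CONVERGENCE OF A BRANCHING PARTICLE METHOD FOR THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the branching particle systems $U_n$ of Crisan, Gaines, and Lyons [*SIAM J. Appl. Math.*, 58 (1998), pp. 1568–1590] converge to the solution of the Zakai equation. The setting is theirs: a diffusion signal given by a well-posed martingale problem, a bounded continuous sensor function, independent observation noise, and weakly convergent initial configurations. Given the observation, $U_n$ is an average of $n$ independent families, and the size of each family has second moment $O(\sqrt n)$. This yields convergence at fixed times, and Doob's inequality makes the convergence uniform on $[0,1]$. The original backward stochastic PDE and the tightness proof for $U_n$ are not needed, nor are the two additional hypotheses that they required.

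**Key words.** nonlinear filtering, Zakai equation, branching particle systems, law of large numbers

**AMS subject classifications.** 93E11, 60G57, 60J80, 65C35

## 1. Introduction.

Suppose that a Markov signal $X$ with generator $A$ is observed through
$$Y_t=\int_0^t h(X_s)\,ds+W_t,$$
where $W$ is a Brownian motion independent of $X$. The conditional law of $X_t$ given the observations is the normalization of a random measure $p_t$, which solves the Zakai equation
$$dp_t(\varphi)=p_t(A\varphi)\,dt+p_t(h^*\varphi)\,dY_t .$$
Crisan, Gaines, and Lyons [3] approximate $p$ by a system $U_n$ that starts from $n$ particles of mass $1/n$. The particles follow the dynamics of the signal. At the multiples of $1/n$, each of them is replaced by a random number of offspring, with mean equal to its likelihood ratio and with the least possible variance.

The main theorem of [3] (Theorem 5.2 there) says that $\tilde E[d(U_n(t),p_t)]\to0$, where $d$ metrizes weak convergence. It assumes a Condition U, which asks for regular solutions of a backward stochastic PDE. Under a further Property K, Corollary 5.4 of [3] gives convergence in distribution of the processes. We prove both results under the standing assumptions of [3], recalled in sections 2 and 3, without U or K.

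The idea is to group the particles by their ancestor at time $0$. Given $Y$, the $n$ families are independent, so the variance of $(U_n(t),\varphi)$ is on average at most $\|\varphi\|^2/n$ times the second moment of a family size. A one-step recursion shows that this moment is $O(\sqrt n)$. The conditional mean is given by the same formula as $p_t$, up to one time step and the choice of initial law.

Section 2 sets up the filtering problem and deals with the initial law. In section 3 we describe the particle systems and compute two moments of a family. Section 4 contains the main theorem, and section 5 its extension to processes.

The closest earlier work falls into three groups.

- **Duality.** In [3] the error is tested against the solution of the backward equation and then decomposed generation by generation. Chapter 9 of [1] treats a related scheme by duality as well. From [3] we borrow the elementary bound (6) on the offspring variance and the idea of a recursion for the second moment of the population.
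- **Finer error analysis.** For signals given by stochastic differential equations, Crisan [2] finds the exact rate of convergence, using a local time representation of the branching variance. For Lévy-stable signals observed at discrete times, Kouritzin and Sun [8] obtain rates by Fourier analysis. They also use the fact that branching is critical once the new observation is averaged out, as we do in section 5. The order $n^{-1/2}$ of our mean square bound is not new, and we do not recover the exact asymptotics of [2].
- **Independent copies.** Crisan and Lyons [4] construct a branching system whose conditional mean converges to $p$, so that independent copies have to be averaged. For diffusion Monte Carlo with a fixed time step $\varepsilon$, Hairer and Weare [7, section 2] recall that unbiasedness and the law of large numbers give convergence. They also observe, for a random walk, that the second moment of one family blows up like $\varepsilon^{-1/2}$. Proposition 3.1(ii) is the corresponding upper bound for the filter.

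Our point is that $U_n$ already is an average of independent families, and that with $\varepsilon=1/n$ this blow-up is too slow to defeat the law of large numbers. The particle estimate therefore needs no dual function and no decomposition of the error in time, and it makes no use of the generator.

## 2. The filtering problem.

Let $E$ be a locally compact Polish space. We write $C_b(E)$ for the bounded continuous functions, $C_0(E)$ for those vanishing at infinity, and $\|\cdot\|$ for the supremum norm. The space $M_F(E)$ of finite measures carries the weak topology. This topology is generated by the metric
$$d(\eta,\eta')=\sum_{k\ge0}\frac{|(\eta,\varphi_k)-(\eta',\varphi_k)|}{2^k\|\varphi_k\|},$$
where $\varphi_0=1$ and $\{\varphi_k\}_{k\ge1}$ is any dense sequence of nonzero functions in $C_0(E)$.

Our assumptions are those of [3, section 2].

1. $A$ is an operator in $C_b(E)$ with $1\in\mathcal D(A)$ and $A1=0$. The domain of its restriction $A_0$ to $C_0(E)$ is a dense subalgebra of $C_0(E)$, and the martingale problem for $A_0$ is well posed.
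2. The solution is a diffusion, that is, a Markov process with continuous paths. Its law on $C_E[0,1]$ is denoted by $P_\eta$ if the initial distribution is $\eta$, and by $P_x$ if $\eta=\delta_x$. The signal $X$ has law $P_{\pi_0}$.
3. The function $h:E\to\mathbb R^m$ is bounded and continuous, and $W$ is independent of $X$.

Put $H=\sup_x|h(x)|^2$. As in [3], we work under the reference probability $\tilde P$, for which $Y$ is a Brownian motion independent of $X$. The norm of $L^2(\tilde P)$ is written $\|\cdot\|_2$.

For a path $v\in C_E[0,1]$, set
$$Z_{s,t}(v)=\exp\Big(\int_s^t h^*(v_r)\,dY_r-\frac12\int_s^t|h(v_r)|^2dr\Big),\qquad Z_t=Z_{0,t}.$$
We use a version that is jointly measurable in $v$ and the increments of $Y$ on $[s,t]$. (Replace $h(v)$ by its averages over dyadic subintervals. The resulting sums form an $L^2$-bounded martingale and so converge almost surely.) The exponents are Gaussian, and hence
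$$\tilde E[Z_{s,t}(v)]=1,\qquad \tilde E[Z_{s,t}(v)^2]\le e^{H(t-s)},\qquad \tilde E[Z_s(v)Z_t(w)]=\exp\int_0^{s\wedge t}h^*(v_r)h(w_r)\,dr. \tag{1}$$

The unnormalized filter with initial distribution $\eta$ is
$$p_t^\eta(\varphi)=\int\varphi(v_t)Z_t(v)\,P_\eta(dv), \tag{2}$$
and $p_t=p_t^{\pi_0}$. By (1) and Minkowski's inequality, $\|p_t^\eta(\varphi)\|_2\le e^{H/2}\|\varphi\|$. It is standard [1], [10] that $p$ has a càdlàg version in $M_F(E)$ which satisfies the Zakai equation
$$p_t(\varphi)=\pi_0(\varphi)+\int_0^tp_s(A\varphi)\,ds+\int_0^tp_s(h^*\varphi)\,dY_s,\qquad \varphi\in\mathcal D(A_0)\cup\{1\}. \tag{3}$$
We need (3) only in section 5.

The next lemma concerns the signal alone and is classical; see [9, Chapter 11] and, for general state spaces, [6]. We include the usual proof for completeness.

**LEMMA 2.1.** *If the probability measures $\eta_n$ converge weakly to $\pi_0$, then $P_{\eta_n}$ converges weakly to $P_{\pi_0}$.*

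*Proof.* Let $\hat E=E\cup\{\infty\}$ be the one-point compactification, and let $v$ be the coordinate process. For $f\in\mathcal D(A_0)$, the martingale $f(v_t)-\int_0^tAf(v_s)ds$ has quadratic variation $\int_0^t(Af^2-2fAf)(v_s)ds$. Burkholder's inequality gives $\int|f(v_t)-f(v_s)|^4dP_{\eta_n}\le C_f|t-s|^2$. Countably many such $f$ embed $\hat E$ in $\mathbb R^{\mathbb N}$, so the $P_{\eta_n}$ are tight on $C_{\hat E}[0,1]$ by Kolmogorov's criterion. Let $Q$ be a limit point. Its initial distribution is $\pi_0$.

Let $\tau_r=1\wedge\inf\{t:\operatorname{dist}(v_t,\infty)\le r\}$. This functional is lower semicontinuous, while $\lim_{r'\uparrow r}\tau_{r'}$ is upper semicontinuous. By monotonicity in $r$, the two agree $Q$-a.s. for all but countably many $r>0$. For these $r$, the functional $f(v_{t\wedge\tau_r})-\int_0^{t\wedge\tau_r}Af(v_s)ds$ is bounded and $Q$-a.s. continuous, so it remains a martingale under $Q$.

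Continuing the path after $\tau_r$ with the law $P_{v(\tau_r)}$ gives a solution of the martingale problem started from $\pi_0$ (this is the standard pasting of solutions [5, section 4.6]). By uniqueness, $Q$ and $P_{\pi_0}$ agree up to time $\tau_r$. Since $P_{\pi_0}(\tau_r=1)\to1$ as $r\downarrow0$, we get $Q=P_{\pi_0}$. All these laws are carried by the subspace $C_E[0,1]$, so the convergence holds there too. □

**COROLLARY 2.2.** *If $\eta_n\to\pi_0$ as above, then $\|p_t^{\eta_n}(\varphi)-p_t(\varphi)\|_2\to0$ for all $t\in[0,1]$ and $\varphi\in C_b(E)$.*

*Proof.* By (1) and (2), the square of this norm is the integral of the bounded continuous function
$$(v,w)\mapsto\varphi(v_t)\varphi(w_t)\exp\int_0^th^*(v_r)h(w_r)\,dr$$
against $(P_{\eta_n}-P_{\pi_0})\otimes(P_{\eta_n}-P_{\pi_0})$. Expand the product. By Lemma 2.1, each of the four product measures converges weakly to $P_{\pi_0}\otimes P_{\pi_0}$, and the four limits cancel. □

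## 3. The particle systems $U_n$.

We recall the construction of [3, section 3]. Throughout, $[a]$ is the integer part of $a$, and $\underline t=[nt]/n$ is the last multiple of $1/n$ not exceeding $t$.

**Initial condition.** There are $n$ particles, at given points $x_1^n,\dots,x_n^n$. The measures $\eta_n=\frac1n\sum_i\delta_{x_i^n}$ converge weakly to $\pi_0$.

**Evolution.** On each interval $[\frac kn,\frac{k+1}n]$, $0\le k<n$, the following takes place.

1. Every particle follows a path $V$ of the signal, started from its current position.
2. At time $\frac{k+1}n$ it is replaced, at its final position, by
$$q=[\mu+\theta]\ \text{ offspring},\qquad \mu=Z_{\frac kn,\frac{k+1}n}(V), \tag{4}$$
where $\theta$ is uniform on $[0,1)$.

Each particle has its own source of randomness for $V$ and for $\theta$. These sources are independent of one another and of $Y$. Rule (4) produces the integer-valued law with mean $\mu$ and minimal variance.

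The *family* $u^i(t)$ is the counting measure of the descendants of the $i$th initial particle that are alive at time $t$, taken right continuous in $t$. Then
$$U_n(t)=\frac1n\sum_{i=1}^nu^i(t). \tag{5}$$

Three properties follow directly from the construction.

(a) Given $Y$, the families $u^1,\dots,u^n$ are independent, because they use disjoint sources of randomness.

(b) If $a=\mu-[\mu]$, then the variance of $q$ given $\mu$ is
$$a(1-a)\le\min(a,1-a)=\operatorname{dist}(\mu,\mathbb Z)\le|\mu-1|. \tag{6}$$

(c) Let $\mathcal G_t$ be generated by the trajectories and offspring numbers up to time $t$, together with $\{Y_s,\ s\le\underline t\}$. The increments of $Y$ after $\underline t$ are independent of $\mathcal G_t$, since the system has not yet used them. Hence, by (1), each weight $\mu$ used at a branching time $s$ satisfies
$$\tilde E[\mu\mid\mathcal G_{s-}]=1,\qquad\tilde E[\mu^2\mid\mathcal G_{s-}]\le e^{H/n}. \tag{7}$$

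**PROPOSITION 3.1.** *Let $u$ be a family whose ancestor starts at $x$. For $t\in[0,1]$ and bounded Borel $\varphi$,*

(i) $\displaystyle\tilde E[(u(t),\varphi)\mid Y]=\int\varphi(v_t)Z_{\underline t}(v)\,P_x(dv)$;

(ii) $\tilde E[(u(t),1)^2]\le c\sqrt n$, *where* $c=e^H\big(1+\sqrt{He^H}\big)$.

*Proof.* (i) This is the usual first moment formula for a branching process. Fix the path $Y$; by linearity it suffices to treat nonnegative Borel $\varphi$. The formula is trivial at time $0$. Suppose that it holds at $s=k/n$ for all such test functions, and let $s'=s+1/n$.

A particle at $z$ at time $s$ contributes to $(u(s'),\varphi)$, on average, the mean $g(z)$ of $\varphi(V_{s'})Z_{s,s'}(V)$ over signal paths with $V_s=z$. The mean of $(u(s'),\varphi)$ is therefore
$$\int g(v_s)Z_s(v)\,P_x(dv)=\int\varphi(v_{s'})Z_{s'}(v)\,P_x(dv),$$
by the Markov property and $Z_sZ_{s,s'}=Z_{s'}$. This proves (i) at all branching times. The same step, with $1$ in place of $Z_{s,s'}$, leads from $\underline t$ to $t$.

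(ii) Let $N_k=(u(k/n),1)$, and let $\mu_1,\dots,\mu_{N_k}$ be the weights at the next branching. Given $Y$ and the history before that branching, $N_{k+1}$ is a sum of independent variables with means $\mu_j$. By (6) and the Cauchy–Schwarz inequality, its conditional second moment is at most
$$\Big(\sum_j\mu_j\Big)^2+\sum_j|\mu_j-1|\le N_k\sum_j\mu_j^2+\sum_j|\mu_j-1|.$$
Put $\rho=e^{H/n}$. By (7), $\tilde E[N_k]=1$ for all $k$, and each $|\mu_j-1|$ has conditional mean at most $\sqrt{\rho-1}$. Taking expectations, we obtain
$$\tilde E[N_{k+1}^2]\le\rho\,\tilde E[N_k^2]+\sqrt{\rho-1}.$$
Since $N_0=1$ and $\rho-1\le He^H/n$, it follows that $\tilde E[N_k^2]\le\rho^k(1+k\sqrt{\rho-1})\le c\sqrt n$ for $k\le n$. □

## 4. Convergence at fixed times.

This section contains two results, both under the assumptions of sections 2 and 3.

**PROPOSITION 4.1.** *For all $n$, all $t\in[0,1]$, and all bounded Borel $\varphi$,*
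$$\tilde E\big[\big((U_n(t),\varphi)-p_t^{\eta_n}(\varphi)\big)^2\big]\le\Big(\frac c{\sqrt n}+\frac{He^H}n\Big)\|\varphi\|^2 .$$

**THEOREM 4.2.** *For all $t\in[0,1]$ and $\varphi\in C_b(E)$,*
$$\lim_{n\to\infty}\tilde E\big[\big((U_n(t),\varphi)-p_t(\varphi)\big)^2\big]=0\qquad\text{and}\qquad\lim_{n\to\infty}\tilde E[d(U_n(t),p_t)]=0 .$$
*In particular, $U_n(t)\to p_t$ in probability in $M_F(E)$.*

Theorem 4.2 contains Proposition 5.1, Theorem 5.2, and Corollary 5.3 of [3].

*Proof of Proposition 4.1.* Since $p_t^{\eta_n}(\varphi)$ is a function of $Y$, the left-hand side is the mean conditional variance plus the mean square conditional bias. By (5), (a), and Proposition 3.1(ii),
$$\tilde E\big[\operatorname{Var}((U_n(t),\varphi)\mid Y)\big]=\frac1{n^2}\sum_{i=1}^n\tilde E\big[\operatorname{Var}((u^i(t),\varphi)\mid Y)\big]\le\frac{c\|\varphi\|^2}{\sqrt n}.$$
By Proposition 3.1(i) and (2), the bias is $\int\varphi(v_t)\big(Z_{\underline t}(v)-Z_t(v)\big)P_{\eta_n}(dv)$. For every $v$, (1) gives
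$$\|Z_t(v)-Z_{\underline t}(v)\|_2^2=e^{\int_0^t|h(v_r)|^2dr}-e^{\int_0^{\underline t}|h(v_r)|^2dr}\le\frac{He^H}n .$$
Minkowski's inequality finishes the proof. □

*Proof of Theorem 4.2.* Write $e_t^n(\varphi)=(U_n(t),\varphi)-p_t(\varphi)$. Proposition 4.1 and Corollary 2.2 give the first limit. Proposition 4.1 and the bound following (2) also give
$$\|e_t^n(\varphi)\|_2\le C\|\varphi\|, \tag{8}$$
with $C$ depending only on $H$. Thus the $k$th term of the series for $\tilde E[d(U_n(t),p_t)]$ tends to $0$ and is at most $C2^{-k}$. The second limit follows by dominated convergence. □

**REMARK 4.3.** Suppose instead that the initial positions are drawn independently from $\pi_0$, and independently of everything else. Then (a) still holds, and Proposition 3.1 holds with $P_{\pi_0}$ in place of $P_x$. The proof above gives Proposition 4.1 with $p_t$ in place of $p_t^{\eta_n}$, so Lemma 2.1 and Corollary 2.2 are not needed.

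## 5. Convergence of the processes.

The particle system and its limit are driven by the same $Y$, so their paths can be compared directly. The assumptions are again those of sections 2 and 3.

**THEOREM 5.1.** *We have*
$$\lim_{n\to\infty}\tilde E\Big[\sup_{t\in[0,1]}d(U_n(t),p_t)^2\Big]=0 .$$
*In particular, $U_n\to p$ in probability, and hence in distribution, in the Skorohod space $D_{M_F(E)}[0,1]$.*

This contains Corollary 5.4 of [3].

*Proof.* Let $\varphi\in\mathcal D(A_0)\cup\{1\}$, and set
$$M_t=(U_n(t),\varphi)-\int_0^t(U_n(s),A\varphi)\,ds,\qquad L_t=p_t(\varphi)-\int_0^tp_s(A\varphi)\,ds .$$
We claim that $M_t$ and $L_{\underline t}$ are square integrable $\mathcal G_t$-martingales.

For $M$, square integrability comes from Proposition 3.1(ii). Between branching times, the martingale property holds because every particle solves the martingale problem. At a branching time $s$, the jump of $M$ is $\frac1n\sum_j\varphi(V_s^j)(q_j-1)$, and $\tilde E[q_j\mid\mathcal G_{s-}]=1$ by (4) and (7).

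By (3), $L$ is a continuous square integrable martingale, equal to a constant plus a stochastic integral with respect to $Y$. Its integrand is adapted to $Y$, so (c) shows that $L_{\underline t}$ is a $\mathcal G_t$-martingale. This proves the claim.

Now
$$e_t^n(\varphi)=(M_t-L_{\underline t})+(L_{\underline t}-L_t)+\int_0^te_s^n(A\varphi)\,ds .$$
The first term is a càdlàg martingale with terminal value $e_1^n(\varphi)-\int_0^1e_s^n(A\varphi)ds$. Doob's inequality therefore gives
$$\Big\|\sup_t|e_t^n(\varphi)|\Big\|_2\le2\|e_1^n(\varphi)\|_2+3\int_0^1\|e_s^n(A\varphi)\|_2\,ds+\Big\|\sup_t|L_t-L_{\underline t}|\Big\|_2 .$$
Since $\varphi$ and $A\varphi$ belong to $C_b(E)$, the first two terms on the right tend to $0$ by Theorem 4.2 and (8). The third tends to $0$ because $L$ is continuous, does not depend on $n$, and has a square integrable supremum. Hence
$$\lim_{n\to\infty}\Big\|\sup_t|e_t^n(\varphi)|\Big\|_2=0. \tag{9}$$

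The case $\varphi=1$ shows that $S_n=\sup_t\{(U_n(t),1)+p_t(1)\}$ is bounded in $L^2$. As $|e_t^n(\varphi)|\le\|\varphi\|S_n$ for every bounded $\varphi$, (9) extends by density to all of $C_0(E)$. The same bound dominates the series for $d$, so we may sum (9) over the $\varphi_k$ to obtain the stated limit. Finally, the Skorohod distance built on $d$ is at most the uniform distance. □
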